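# The Cost of Equivalence Queries: Exponent 1/2 for Automata, 2/3 for Context Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin proved that finite state acceptors and context free grammars cannot be identified with polynomially many equivalence queries of polynomial size. We ask what number and size of queries do suffice, in terms of the length $m$ of the counterexamples. For deterministic or nondeterministic acceptors with $n$ states, where $m^2\le n\le 2^m$, the answer is $2^{\Theta(\sqrt{m\log n})}$, even if the hypotheses may be grammars. For context free grammars of polynomial size we prove an upper bound of $2^{O(m^{2/3})}$ and a lower bound of $2^{\Omega(m^{2/3}/\log^{1/3}m)}$. Thus grammars can be identified at subexponential cost, and they are strictly harder than automata. No complexity theoretic assumptions are used.

**Keywords.** Concept learning, equivalence queries, approximate fingerprints, context free grammars.

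## 1. Introduction

Angluin (1990) used *approximate fingerprints* to rule out polynomial time identification, from equivalence queries alone, of DNF formulas, deterministic and nondeterministic finite state acceptors (dfas and nfas), and context free grammars (cfgs). A square root appears in each of her four proofs. In particular, her arguments for dfas, nfas and cfgs, read quantitatively, all show that counterexamples of length $m$ can force the number or the size of the queries up to $2^{\Omega(\sqrt m)}$.

Is the square root the truth? For DNF formulas it is (Hellerstein, Kletenik, Sellie & Servedio, 2012). We show that it is also the truth for dfas and nfas, but that for cfgs the correct exponent is $2/3$.

The two bounds for cfgs are the main results. We know of no earlier upper bound for grammars of polynomial size below the $2^{O(m)}$ obtained by listing strings, and of no earlier lower bound with exponent above $1/2$. Along the way we give a short proof of a stronger form of Angluin's main lemma on grammars. It also shows that dfas remain hard when cfgs are allowed as hypotheses.

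All the bounds concern the number and size of the queries. The lower bounds therefore apply to running time as well. The upper bounds do not count the computation between queries.

## 2. The cost of equivalence queries

A learner must identify an unknown language over $\Sigma=\{0,1\}$, the *target*. It proposes a hypothesis and receives either *yes* or a counterexample, which is any string that the hypothesis and the target classify differently. It must eventually receive *yes*. Unless we say otherwise, hypotheses are represented in the same way as targets.

A learner has *cost* $f(n,m)$ if the following holds at every point of every run. If the target has a representation of size at most $n$, and the counterexamples so far have length at most $m$, then the number of queries so far and the size of each are at most $f(n,m)$. Our learners are told neither $n$ nor $m$. Our lower bounds hold for learners that are told both.

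Approximate fingerprints are known to be the only obstacle to polynomial cost (Gavaldà, 1994). There are also general estimates of the number of queries in terms of combinatorial dimensions (Balcázar, Castro, Guijarro & Simon, 2002; Hanneke, Livni & Moran, 2021). These leave the dimensions of any particular class to be computed.

The closest work to ours is that of Hellerstein et al. (2012), who determine the tradeoff between number and size of queries for DNF formulas. Following Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996), they propose the majority vote of a small random sample of the remaining candidates. Our upper bound for automata is a direct adaptation of their argument. It does not extend to cfgs, because the intersection of just two small grammars may need a grammar of size $2^{\Omega(m)}$.

## 3. The basic idea

Suppose that we want every counterexample to eliminate a fraction $2^{-t}$ of the candidates. The vote of a sample of about $k=m/t$ candidates achieves this. For automata the vote is computed by a product with about $n^k$ states, and balancing $2^t$ against $n^{m/t}$ gives the square root.

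Grammars can be run in parallel when their parse trees have roughly the same shape. Cut the string into $r$ blocks. At this resolution there are only $2^{O(r)}$ shapes, and differences within blocks can be absorbed by tables of size $2^{O(m/r)}$. Among $2^{O(rk)}$ random $k$-tuples of candidates, some tuple will agree on the shape. With $r=\sqrt t$ the hypothesis has size about $2^{m/\sqrt t}$, and balancing this against $2^t$ gives $t=m^{2/3}$.

The lower bound shows that the choice of shape really has this price. Each block of a target string carries a vector, and the block can be parsed in many ways. Each way imposes a different linear inequality on the vector, and at least one of the inequalities always holds. A small hypothesis is forced to accept defective strings in which each block has at most one way left. It also cannot coordinate these choices between distant blocks. As a result it accepts a string that imposes many pairs of almost contradictory inequalities, and very few targets contain such a string.

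## 4. Preliminaries

### 4.1. Representations

Logarithms are to base 2. The set of integers from $i$ to $j$ is $[i,j]$, the corresponding substring of $w$ is $w[i,j]$, and $w^R$ is the reverse of $w$.

The *size* of an acceptor is its number of states. Grammars are in Chomsky normal form, and the *size* of a grammar is its number of nonterminals. Up to renaming, each of the three classes has $2^{O(n^3)}$ representations of size at most $n$.

In constructions we allow any right side with at most two symbols. The usual conversion to normal form then adds at most three nonterminals. In particular, an acceptor of size $n$ has an equivalent grammar of size at most $n+3$.

The *interval* of a node in a parse tree is the set of positions below it. We use two facts that are standard in lower bounds for grammars (Angluin, 1990; Filmus, 2011; Mengel & Vinall-Smeeth, 2024).

* If $1\le k<|w|$, every parse tree of $w$ has a node whose interval has length greater than $k/2$ and at most $k$. To find it, descend from the root, always to the child with the longer interval.
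* Suppose that $|w|=|w'|$, and that parse trees of $w$ and $w'$ have nodes with the same nonterminal and the same interval. Then the grammar generates the string that agrees with $w$ inside the interval and with $w'$ outside it. We call this *splicing*.

### 4.2. Approximate fingerprints

Let $T$ be a nonempty finite list of representations, with repetitions allowed. A string $w$ is an *$\alpha$-fingerprint* of a hypothesis $H$ with respect to $T$ if fewer than $\alpha|T|$ members of $T$ classify $w$ as $H$ does. The next two lemmas are quantitative forms of Angluin's basic theorem and its known converse.

**LEMMA 1.** Suppose that every hypothesis of size at most $Q$ has an $\alpha$-fingerprint of length at most $m$ with respect to $T$. Then for every learner there is a target in $T$ for which counterexamples of length at most $m$ force either a query of size greater than $Q$ or more than $1/\alpha$ queries.

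*Proof.* Answer each query of size at most $Q$ with a fingerprint. Each answer is false for fewer than $\alpha|T|$ members of $T$. So after at most $1/\alpha$ answers there is still a member for which all of them are true, and the learner must ask again. Q.E.D.

**LEMMA 2.** Let $t(n,m)\ge1$ and $Q(n,m)\ge n$ be nondecreasing computable functions. Suppose that for all $n,m\ge16$ and every nonempty set $V$ of representations of size at most $n$, some hypothesis of size at most $Q(n,m)$ has no $2^{-t(n,m)}$-fingerprint of length at most $m$ with respect to $V$. Then there is a learner whose cost, for $n,m\ge16$, is

$$O\big(Q(2n,2m)+n^3\,2^{t(2n,2m)}+\log m\big).$$

*Proof.* The learner works in rounds. At the start of a round, let $m'$ and $n'$ be the least powers of two, not below 16, such that all counterexamples so far have length at most $m'$ and some representation of size at most $n'$ is consistent with them. Let $V$ be the set of these consistent representations. The learner finds by search the hypothesis promised for $V,n',m'$ and proposes it. It then proposes a member of $V$.

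We always have $n'\le2n$. The second query either succeeds or eliminates a representation, so the run ends.

Suppose that the counterexamples have length at most $m$. Then $m'\le 2m$, and $m'$ increases in $O(\log m)$ rounds. In any other round the first counterexample is not a fingerprint, so it eliminates at least a fraction $2^{-t(2n,2m)}$ of $V$. For each value of $n'$ there are therefore $O(n'^3\,2^{t(2n,2m)})$ such rounds. Summing over $n'$ gives the bound. Q.E.D.

Given $V$ and $t$, call a string *heavy* if fewer than $2^{-t}|V|$ members of $V$ reject it, and *light* if fewer than $2^{-t}|V|$ members accept it. To apply Lemma 2 we need a small hypothesis that accepts the heavy strings and rejects the light strings of length at most $m$.

### 4.3. A small grammar lets every segment be spoiled

For a given $\ell$, Angluin (1990) considers the languages

$$C_1=\{xx^Ry: x,y\in\Sigma^\ell\},\qquad C_2=\{yx^Rx: x,y\in\Sigma^\ell\},$$

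$$I=C_1\cap C_2=\{xx^Rx: x\in\Sigma^\ell\},\qquad F=\Sigma^{3\ell}-I.$$

Both $C_1$ and $C_2$ have grammars of size $O(\ell)$. Her Lemma 22 says that a small grammar generating all of $I^\ell$ also generates a string in which a fraction $3/25344$ of the segments lie in $F$. We need all the segments to lie in $F$. We start from her observation that $I$ has no small grammar.

**LEMMA 3.** Every grammar that generates exactly $I$ has size at least $2^{\ell/2}/(3\ell)^2$.

*Proof.* Let the size be $Q$. For each string of $I$ choose a parse tree and a node whose interval has length greater than $\ell$ and at most $2\ell$. Group the strings by the nonterminal and interval of this node. There are at most $(3\ell)^2Q$ groups.

The prefix and suffix outside such an interval have total length at least $\ell$, so they determine a string of $I$. By splicing, all strings of a group therefore agree inside the interval. The interval covers at least $\ell/2$ positions in one of the three thirds of the string, so a group has at most $2^{\ell/2}$ members. Finally, $|I|=2^\ell$. Q.E.D.

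**LEMMA 4.** Let $s\ge3$ be an integer and let $\ell=16s$. Let $u_0,\ldots,u_N$ be strings such that the members of $u_0Iu_1\cdots Iu_N$ have length $M\le2^s$. If a grammar $H$ of size at most $2^s$ generates all these members, then it generates a member of $u_0Fu_1\cdots Fu_N$.

*Proof.* We prove by induction on $i$ that for all $z_{i+1},\ldots,z_N\in I$ there are $z_1,\ldots,z_i\in F$ such that $H$ generates $u_0z_1u_1\cdots z_Nu_N$. The case $i=0$ is the assumption, and the case $i=N$ is the lemma.

Assume the statement for $i-1$, and fix $z_{i+1},\ldots,z_N\in I$. Let $P$ be the set of all strings $u_0z_1u_1\cdots z_Nu_N$ with $z_1,\ldots,z_{i-1}\in F$ and $z_i\in\Sigma^{3\ell}$. Let $Y$ be the set of values of $z_i$ that occur in strings of $P\cap L(H)$. By the induction hypothesis $I\subseteq Y$. It suffices to show that $Y\ne I$.

An nfa can recognize $F$ by guessing $h\in[1,\ell]$ and three bits, not all equal, and checking that these bits occur in positions $h$, $2\ell+1-h$ and $2\ell+h$. Hence $P$ has an nfa arranged in layers by position, with one state in the first and last layers and at most $6\ell\le2M$ states in each other layer. It has at most $2M^2$ states.

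The triple construction (Bar-Hillel, Perles & Shamir, 1961) gives a grammar for $P\cap L(H)$ with nonterminals $(p,A,q)$, where $p$ and $q$ are states and $A$ is a nonterminal of $H$. In a terminal production $(p,A,q)\to b$, the layer of $p$ determines the position of $b$. Replace $b$ by the empty string whenever this position is outside $z_i$. This gives a grammar for $Y$, of size at most $5M^42^s$ in normal form. Since $M\le2^s$ and $s\ge3$,

$$5M^42^s<2^{8s}/M^2\le2^{\ell/2}/(3\ell)^2.$$

By Lemma 3, $Y\neq I$. Q.E.D.

## 5. Dfas and nfas have exponent 1/2

**THEOREM 5.** Let $t\ge4$, and let $V$ be a nonempty set of dfas of size at most $n$. Some dfa of size at most $(n+1)^{4m/t+1}$ has no $2^{-t}$-fingerprint of length at most $m$ with respect to $V$. The same holds with nfas in place of dfas.

**THEOREM 6.** Let $n\ge m^2$, and let $s$ be a positive integer with $\log m\le s\le m/48$. There is a list of dfas of size at most $n$ with respect to which every cfg of size at most $2^s$ has an $n^{-m/(384s)}$-fingerprint of length at most $m$.

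**COROLLARY 7.** For $m^2\le n\le2^m$, the optimal cost of identifying dfas or nfas is $2^{\Theta(\sqrt{m\log n})}$. The lower bound holds even if the targets are dfas and the hypotheses are cfgs.

*Proof of Theorem 5.* Let $k=\lceil2m/t\rceil$, and draw $2k-1$ members of $V$ uniformly and independently. Their majority vote rejects a given heavy string, or accepts a given light string, with probability at most

$$2^{2k-1}2^{-tk}\le2^{-1-tk/2}\le2^{-m-1}.$$

There are fewer than $2^{m+1}$ strings of length at most $m$, so some sample makes no such error.

Add a dead state to each sampled acceptor so that it has a run on every string. Form the product, and let a state be accepting if at least $k$ of its components are. This acceptor computes the vote and has at most $(n+1)^{2k-1}$ states. It is deterministic if the sampled acceptors are. Q.E.D.

*Proof of Theorem 6.* The assumptions imply $m\ge48$ and $s\ge3$. Let $\ell=16s$ and $N=\lfloor m/(48s)\rfloor\ge m/(96s)$. By Bertrand's postulate there is a prime $p$ with $n/(4m)<p\le n/(2m)$. Then $p>\sqrt n/4\ge n^{1/4}$.

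For $a,b\in\mathbb Z_p^\ell$, let $E_{a,b}$ be the set of $z\in\Sigma^{3\ell}$ such that

$$\sum_{h=1}^{\ell}\Big(a_h\big(z[h]-z[2\ell+1-h]\big)+b_h\big(z[h]-z[2\ell+h]\big)\Big)\equiv0\pmod p.$$

A string of $I$ lies in $E_{a,b}$ for all $(a,b)$. A string of $F$ does so for exactly a fraction $1/p$ of them.

The targets are the concatenations of $N$ such languages, one target for each choice of the coefficients. A dfa for a target needs only the position, the current sum modulo $p$, and a dead state, so $(m+1)p+1\le n$ states suffice.

Let $H$ be a cfg of size at most $2^s$. If $H$ rejects a string of $I^N$, then no target agrees with $H$ on that string. Otherwise $H$ generates a string of $F^N$, by Lemma 4. The fraction of targets containing this string is $p^{-N}<n^{-m/(384s)}$. Q.E.D.

*Proof of Corollary 7.* Theorem 5 and Lemma 2, with $t=\lceil\sqrt{m\log n}\,\rceil$, give cost $n^{O(1)}2^{O(\sqrt{m\log n})}$. The first factor is absorbed when $n\le2^m$. For the lower bound, let $m$ be large and apply Theorem 6 and Lemma 1 with $s=\lfloor\sqrt{m\log n}/48\rfloor$. Q.E.D.

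## 6. Cfgs have exponent at most 2/3

**THEOREM 8.** Let $16\le t\le m$, and let $V$ be a nonempty set of cfgs of size at most $n$. Some cfg of size

$$2^{O(m/\sqrt t\;+\;(m/t)\log(nm))}$$

has no $2^{-t}$-fingerprint of length at most $m$ with respect to $V$.

**COROLLARY 9.** There is a learner that identifies all cfgs using only equivalence queries, with cost $n^{O(1)}\,2^{O(m^{2/3}+\sqrt{m\log n})}$.

### 6.1. Skeletons

Fix a length $M$ with $1\le M\le m$. Divide $[1,M]$ into $r$ nonempty consecutive *blocks*, each of length at most $b$, and write $w=w_1\cdots w_r$ accordingly. Let $w_0$ be empty. The first position of each block is its *mark*.

For each node of a parse tree of $w$, record the set of blocks whose marks lie below it. The distinct nonempty sets so obtained form the *skeleton* of the parse tree. They are intervals of $[1,r]$. Under inclusion they form a binary tree with root $[1,r]$ and leaves $[i,i]$, in which each $[i,j]$ with $i<j$ has children $[i,h]$ and $[h+1,j]$ for some $h$. The number of possible skeletons is at most the Catalan number counting such trees, and so at most $4^{r-1}$.

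**LEMMA 10.** Let $G_1,\ldots,G_k$ be cfgs of size at most $n$. There is a cfg of size $2^{O(b)}(nm)^{O(k)}$ with the following properties.

1. It generates only strings of length $M$ that lie in every $L(G_i)$.
2. It generates every string of length $M$ for which $G_1,\ldots,G_k$ have parse trees with the same skeleton.

*Proof.* First consider one grammar $G$, with start symbol $S$, and a string $w$ of length $M$. A *label* for $[i,j]$ is a triple $(A,p,q)$, where $A$ is a nonterminal and $[p,q]\subseteq[1,M]$ contains exactly the marks of blocks $i,\ldots,j$. An assignment of labels to the nodes of a skeleton is *valid* if it meets the following conditions.

* *Leaf.* The label $(A,p,q)$ of $[i,i]$ has $p=q$, and $A\to w[p]$ is a production.
* *Branch.* The labels $(A,p,q)$, $(B,p',q')$, $(C,p'',q'')$ of $[i,j]$ and its children $[i,h]$, $[h+1,j]$ satisfy $p\le p'$, $q'<p''$, $q''\le q$, and
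$$A\Rightarrow^* w[p,p'-1]\;B\;w[q'+1,p''-1]\;C\;w[q''+1,q].$$
* *Root.* The label $(A,1,q)$ of $[1,r]$ satisfies $S\Rightarrow^*A\,w[q+1,M]$.

In a valid assignment every label $(A,p,q)$ satisfies $A\Rightarrow^*w[p,q]$, by induction from the leaves. Hence $w\in L(G)$. Conversely, a parse tree of $w$ gives a valid assignment to its skeleton. We label $[i,j]$ by the nonterminal and interval of the lowest nonterminal node that has exactly the marks of $i,\ldots,j$ below it.

These conditions are local. The leaf condition depends on $w$ only through $w_i$, and the root condition only through $w_r$. The three substrings in the branch condition lie within $w_{i-1}$, $w_h$ and $w_j$ respectively.

The new grammar has a start symbol $S_0$ and nonterminals $\langle i,j,u,v,\lambda\rangle$. Here $u$ and $v$ are guesses for $w_{i-1}$ and $w_j$, and $\lambda$ is a $k$-tuple of labels for $[i,j]$, one for each of the given grammars. There are three kinds of productions.

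* $\langle i,i,u,v,\lambda\rangle\to v$, if all $k$ leaf conditions hold when $w_i=v$.
* $\langle i,j,u,v,\lambda\rangle\to\langle i,h,u,x,\lambda'\rangle\,\langle h+1,j,x,v,\lambda''\rangle$, if all $k$ branch conditions hold when $w_{i-1}=u$, $w_h=x$ and $w_j=v$.
* $S_0\to\langle1,r,\epsilon,v,\lambda\rangle$, if all $k$ root conditions hold when $w_r=v$.

Consider a derivation of a string $w$. Every nonterminal $\langle i,j,u,v,\lambda\rangle$ in it has $v=w_j$, by induction from the leaves. It then has $u=w_{i-1}$, by induction from the root. So derivations of $w$ correspond exactly to skeletons equipped with $k$ valid assignments, one for each grammar. This proves both properties.

There are at most $r^22^{2b}(nm^2)^k$ nonterminals of the form above. Another $2^{b+1}$ suffice to spell out the strings $v$ using right sides of length at most two. Q.E.D.

### 6.2. Sampling tuples of grammars

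*Proof of Theorem 8.* Let

$$r=\lfloor\sqrt t\rfloor,\qquad b=\lceil m/r\rceil,\qquad k=\lceil(4m+8)/t\rceil,\qquad N=(m+2)4^{rk}.$$

For each $M\in[1,m]$, fix a division of $[1,M]$ into $\min(r,M)$ blocks of length at most $b$. Draw $N$ $k$-tuples of members of $V$, with all entries uniform and independent. Let $H$ generate the union, over all these tuples and all $M$, of the languages given by Lemma 10. Include the empty string if it is heavy.

Let $w$ be a nonempty heavy string of length at most $m$. At least half the members of $V$ generate $w$. Hence there is a skeleton with which at least a fraction $4^{-r}$ of $V$ can parse $w$. If some tuple consists entirely of such grammars, then $H$ generates $w$. So $H$ rejects $w$ with probability at most

$$(1-4^{-rk})^N\le e^{-(m+2)}.$$

Let $w$ be a nonempty light string. Then $H$ generates $w$ only if all entries of some tuple do. Since $2r\le t/2$, this has probability at most

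$$N2^{-tk}\le2^{m+2}\,2^{-tk/2}\le2^{-(m+2)}.$$

By a union bound, some choice of $H$ accepts all heavy strings and rejects all light strings of length at most $m$. Its size is $Nm\,2^{O(b)}(nm)^{O(k)}$. This is as claimed, because $k=O(m/t)$ and both $b$ and $rk$ are $O(m/\sqrt t)$. Q.E.D.

*Proof of Corollary 9.* Apply Theorem 8 and Lemma 2 with $t=\min\big(m,\lceil2m^{2/3}+\sqrt{m\log n}\,\rceil\big)$. Q.E.D.

## 7. Cfgs have exponent at least 2/3

**THEOREM 11.** There is a constant $\delta>0$ with the following property. For all sufficiently large $m$ and all $t$ with $\log m\le t\le m/\log^2m$, there is a list of cfgs of size at most $m^{10}$ with respect to which every cfg of size at most

$$2^{\delta m/\sqrt{t\log m}}$$

has a $2^{-t}$-fingerprint of length at most $m$.

**COROLLARY 12.** For $m^{10}\le n\le2^m$, every learner that identifies cfgs using only equivalence queries has cost

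$$2^{\Omega(m^{2/3}/\log^{1/3}m\;+\;\sqrt{m\log n})}.$$

Until the proof of the theorem, we fix integers $d\ge6$ and $r$, and set

$$s=2^d,\qquad \ell=16s,\qquad\theta=\sqrt{s^3d}\,/\,8.$$

We assume that $8\le r\le s/d$.

### 7.1. Two lemmas on vectors

We write $x\cdot y$ for the inner product, $x\circ y$ for the coordinatewise product, and $\|x\|$ for the Euclidean norm. Three standard inequalities are needed. In the first two, $x$ is a real vector and $\sigma$ is a uniformly random vector of signs.

* $\Pr[\sigma\cdot x\ge\tau]\le\exp(-\tau^2/(2D))$ whenever $\tau,D>0$ and $\|x\|^2\le D$. This is Hoeffding's inequality.
* $\Pr[\sigma\cdot x\ge\|x\|/2]\ge3/32$. This follows from symmetry and the Paley–Zygmund inequality for $(\sigma\cdot x)^2$, since the fourth moment of $\sigma\cdot x$ is at most $3\|x\|^4$.
* If $\gamma$ is the standard Gaussian measure on $\mathbb R^N$, and the measurable sets $A$ and $B$ are at distance $\rho$, then $\gamma(A)\gamma(B)\le e^{-\rho^2/4}$ (Maurey, 1991).

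Let $W$ be the set of vectors with $s$ entries, each an odd integer of absolute value less than $s$. An entry has the form $2z-(s-1)$ with $z\in[0,s-1]$. Writing each $z$ with $d$ bits gives a bijection $\mathrm{code}:W\to\Sigma^{sd}$.

An entry is *large* if its absolute value exceeds $s/2$. A vector is *spread* if at least half of its entries are large. Exactly half of the possible entries are large, so at least half of the vectors in $W$ are spread.

**LEMMA 13.** There are vectors $\sigma_a\in\{-1,1\}^s$, indexed by $a\in\{1,2\}^{6d}$, such that every spread $v\in W$ satisfies $\sigma_a\cdot v\ge\theta$ for some $a$.

*Proof.* Fix a spread $v$. Partition its coordinates into $d$ groups, each with at least $\lfloor s/(2d)\rfloor\ge s/(4d)$ large entries. The restriction of $v$ to a group has squared norm at least $s^3/(16d)=(2\theta/d)^2$. For a random sign vector $\sigma$, each group therefore contributes at least $\theta/d$ to $\sigma\cdot v$ with probability at least $1/16$, independently of the others. Hence

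$$\Pr[\sigma\cdot v\ge\theta]\ge16^{-d}=s^{-4}.$$

Choose the $s^6$ vectors $\sigma_a$ independently at random. They all fail for $v$ with probability at most $e^{-s^2}$. There are at most $s^s<e^{s^2}$ choices of $v$. Q.E.D.

**LEMMA 14.** Let $1\le k\le s$. If each of $X,Y\subseteq W^k$ contains at least a fraction $2^{-16s}$ of $W^k$, then there are $x\in X$ and $y\in Y$ with $\|x-y\|^2\le100s^3$.

*Proof.* Let $N=ks\le s^2$, and let $\Phi$ be the standard normal distribution function. Apply $g\mapsto s(2\Phi(g)-1)$ to each coordinate of $\mathbb R^N$. This map stretches distances by a factor of at most $s$, and it carries $\gamma$ to the uniform distribution on $(-s,s)^N$. Then round each coordinate to the nearest odd integer. This moves a point by at most $\sqrt N\le s$ and gives the uniform distribution on $W^k$.

The preimages of $X$ and $Y$ each have Gaussian measure at least $2^{-16s}$. Their distance $\rho$ therefore satisfies $\rho^2\le128s\ln2<90s$. So there are $x\in X$ and $y\in Y$ with

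$$\|x-y\|\le s\sqrt{90s}+2s\le10s^{3/2},$$

where the last step uses $s\ge64$. Q.E.D.

We shall use Lemma 14 to find nearly opposite vectors, for which the two corresponding halfspaces barely overlap. This device has precedents in graph theory, in the example of Kostochka and Sudakov (2003) that limits dependent random choice (see Fox & Sudakov, 2011) and in the threshold rounding of Karger, Motwani and Sudan (1998).

### 7.2. The target class

For $a\in\{1,2\}^{6d}$ let $B_a=C_{a_1}C_{a_2}\cdots C_{a_{6d}}$. Languages of this form are the targets in Angluin's proof. Here they serve as alternatives within a single target. For $c\in\{-1,1\}^s$ define

$$K_c=\bigcup_a\;\{\mathrm{code}(v): v\in W,\ c\cdot(\sigma_a\circ v)\ge\theta\}\;B_a.$$

Every string of $K_c$ has length $\beta=sd+6d\cdot3\ell=289sd$. We need two properties of these languages.

**(P1)** If $v$ is spread, then $\mathrm{code}(v)\,I^{6d}\subseteq K_c$ for every $c$.

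Indeed, $c\circ v$ is spread, so Lemma 13 gives an $a$ with $c\cdot(\sigma_a\circ v)=\sigma_a\cdot(c\circ v)\ge\theta$. Also $I^{6d}\subseteq B_a$.

**(P2)** For each $f\in F^{6d}$ there is an index $a(f)$ such that, for all $c$ and $v$, if $\mathrm{code}(v)f\in K_c$ then $c\cdot(\sigma_{a(f)}\circ v)\ge\theta$.

Indeed, each segment of $f$ lies in at most one of $C_1$ and $C_2$, so $f$ lies in at most one $B_a$. Let $a(f)$ be this index, or any index if there is none.

The list $T$ contains, for each choice of $c_1,\ldots,c_r\in\{-1,1\}^s$, a grammar for

$$K_{c_1}K_{c_2}\cdots K_{c_r}\;K_{c_1}K_{c_2}\cdots K_{c_r}.$$

Its strings consist of $2r$ *blocks* of length $\beta$. Their total length is

$$M=2r\beta=578rsd\le578s^2\le2^s.$$

Blocks $j$ and $j+r$ are *partners*. We write $j^*$ for the partner of $j$, and put $c_{j+r}=c_j$.

For fixed $c$ and $a$, the number $c\cdot(\sigma_a\circ v)$ is an affine function of the $sd$ bits of $\mathrm{code}(v)$. Its partial sums are integers of absolute value $O(s^2)$, so a dfa of size $O(s^3d)$ can compare it with $\theta$. The language $B_a$ has a grammar of size $O(s)$, and there are $s^6$ values of $a$. Thus the grammars in $T$ can be taken to have size $O(rs^9d)$.

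### 7.3. Constructing a fingerprint

**LEMMA 15.** Every cfg $H$ of size at most $2^s$ has a $2^{-r^2d/2^{16}}$-fingerprint of length $M$ with respect to $T$.

*Proof.* If $H$ rejects a string that belongs to every target, that string is a fingerprint. So by (P1) we may assume that, for every tuple $\mathbf v=(v_1,\ldots,v_{2r})$ of spread vectors, $H$ generates all of

$$\mathrm{code}(v_1)\,I^{6d}\cdots\mathrm{code}(v_{2r})\,I^{6d}.$$

By Lemma 4, it also generates a string

$$w(\mathbf v)=\mathrm{code}(v_1)f_1\cdots\mathrm{code}(v_{2r})f_{2r}$$

with every $f_j\in F^{6d}$. The $f_j$ may depend on $\mathbf v$ in any way.

*Types.* For each $\mathbf v$ fix such a string, a parse tree for it, and a node whose interval has length greater than $M/4$ and at most $M/2$. The *type* of $\mathbf v$ consists of this interval, the nonterminal at the node, and the indices $a(f_1),\ldots,a(f_{2r})$. Since $rd\le s$, the number of types is at most

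$$M^2\cdot2^s\cdot2^{12rd}\le2^{15s}.$$

Tuples of spread vectors make up at least a fraction $2^{-2r}\ge2^{-s}$ of $W^{2r}$. Hence there is a set $Z$ of such tuples, all of one type, that contains at least a fraction $2^{-16s}$ of $W^{2r}$. Let $U$ be the interval of this type, and let $a^1,\ldots,a^{2r}$ be its indices.

*Separated partners.* Let $J$ be the set of blocks lying wholly inside $U$. We have $|U|>r\beta/2$, and fewer than $2\beta$ positions of $U$ lie in other blocks. So $|J|\ge r/2-2\ge r/4$.

Since $|U|\le r\beta$, no two positions of $U$ are at distance $r\beta$. Therefore block $j^*$ lies wholly outside $U$ for every $j\in J$. In particular $J$ contains no two partners, and $|J|\le r\le s$.

*Splicing.* Define two subsets of $W^{J}$ by

$$X=\{(\sigma_{a^j}\circ v_j)_{j\in J}:\mathbf v\in Z\},\qquad Y=\{(-\sigma_{a^{j^*}}\circ v_{j^*})_{j\in J}:\mathbf v\in Z\}.$$

Each is obtained from $Z$ by a projection followed by a fixed change of signs. Projection cannot decrease density, and a change of signs permutes $W$. So Lemma 14 applies and gives $x\in X$ and $y\in Y$ with $\|x-y\|^2\le100s^3$.

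Let $x$ arise from $\mathbf v\in Z$, and $y$ from $\mathbf v'\in Z$. Let $w$ agree with $w(\mathbf v)$ inside $U$ and with $w(\mathbf v')$ outside $U$. The two tuples have the same type, so $H$ generates $w$.

*Counting targets.* Suppose that the target given by $c_1,\ldots,c_r$ contains $w$. For $j\in J$, block $j$ of $w$ comes from $w(\mathbf v)$, block $j^*$ comes from $w(\mathbf v')$, and both lie in $K_{c_j}$. By (P2),

$$c_j\cdot(\sigma_{a^j}\circ v_j)\ge\theta\qquad\text{and}\qquad c_j\cdot(\sigma_{a^{j^*}}\circ v'_{j^*})\ge\theta.$$

Let $c=(c_j)_{j\in J}$. Adding all these inequalities gives

$$c\cdot(x-y)\ge2|J|\theta\ge r\theta/2.$$

For a random member of $T$, the vector $c$ is a uniformly random vector of signs, because $J$ contains no two partners. By Hoeffding's inequality, the fraction of $T$ that generates $w$ is at most

$$\exp\left(-\frac{r^2\theta^2}{800s^3}\right)=\exp\left(-\frac{r^2d}{51200}\right)<2^{-r^2d/2^{16}}.$$

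Q.E.D.

*Proof of Theorem 11.* Let $r=\lceil512\sqrt{t/\log m}\,\rceil$. Let $s=2^d$ be the largest power of two not exceeding $m/(578\,r\log m)$. The bounds on $t$ give $r\ge8$ and

$$r\log m\le513\sqrt{t\log m}=o(\sqrt m).$$

Hence $s\ge\delta m/\sqrt{t\log m}$ for an absolute constant $\delta>0$, and $s\ge\sqrt m\ge r\log m$ for large $m$. It follows that $(\log m)/2\le d\le\log m$ and $r\le s/d$, so the construction applies.

Its strings have length $578rsd\le m$. Its targets have size $O(rs^9d)=O(m^9)$, which is at most $m^{10}$ for large $m$. Finally $r^2d/2^{16}\ge t$, so Lemma 15 supplies the fingerprints. Q.E.D.

*Proof of Corollary 12.* Take $t=m^{2/3}/\log^{1/3}m$, so that $m/\sqrt{t\log m}=t$. Theorem 11 and Lemma 1 give cost $2^{\Omega(t)}$. The lower bound of Corollary 7, for dfas of size $n-3$, gives cost $2^{\Omega(\sqrt{m\log n})}$. The larger of these two bounds has the stated form. Q.E.D.

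## 8. Comments

Corollaries 9 and 12 determine the logarithm of the optimal cost for cfgs to within a factor $O(\log^{1/3}m)$ throughout the range $m^{10}\le n\le2^m$. When $\log n\ge m^{1/3}$ they determine it to within a constant factor. We do not know which bound is closer to the truth for $n$ polynomial in $m$. We have not tried to reduce the exponent 10.

The theorems also give the tradeoff between the number of queries and their size. Suppose that $m$ and $n=m^{10}$ are known, and that the learner may ask $2^t$ queries, where $\log^2m\le t\le m/\log^2m$. For automata, the logarithm of the hypothesis size required is $\Theta((m\log m)/t)$. For grammars it lies between $\Omega(m/\sqrt{t\log m})$ and $O(m/\sqrt t)$.

The proof of Theorem 5 uses only a product construction and a bound of $2^{O(m)}$ on the number of examples. It therefore gives cost $n^{O(1)}2^{O(\sqrt{m\log n})}$ for bottom-up tree automata over a fixed ranked alphabet, where $m$ bounds the number of nodes in a counterexample. In this sense, the rise from $1/2$ to $2/3$ is the price of seeing strings without their parse trees.

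All the targets in our lower bounds are finite languages whose strings have a single length. The grammars of Section 7 are ambiguous, since a vector may satisfy the inequalities for several indices $a$. For unambiguous targets and arbitrary cfgs as hypotheses, Theorem 6 and Corollary 9 place the exponent between $1/2$ and $2/3$. Its value remains open.
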